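# How long must the blocks be? Sharp limits of circular block permutation for graph-based change-point detection on autoregressive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular block permutation (CBP) was proposed to keep graph-based change-point tests at their nominal level under local dependence. We determine when it does so for the $k$-nearest neighbor graph, $k$ fixed, on a stationary sequence of $n$ networks whose $d$ potential links are independent symmetric two-state Markov chains with a fixed positive autocorrelation. Let $d\sim c\log n$, and let the block size $L=n^{\lambda+o(1)}$, $0\le\lambda<1$, divide $n$. We find an explicit $\lambda^*(c)$ such that the $p$-value tends to zero if $\lambda<\lambda^*(c)$ and is asymptotically uniform if $\lambda>\lambda^*(c)$. In this model, a fixed block size breaks down at the same $c$ as ordinary permutation, and above a second threshold every $\lambda<1$ fails. We also show that for Gaussian autoregressions of effective rank at least a large multiple of $\log n$, no calibration of the minimum spanning tree can detect even very large mean shifts.

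## 1. Introduction

Graph-based scan statistics (Chen and Zhang, 2015) test for a change-point using only a similarity graph on the observations. This makes them attractive for high-dimensional vectors and for networks. Such sequences are often autocorrelated, which invalidates ordinary permutation. Chen (2019) therefore proposed circular block permutation with a random starting point and a fixed block size $L$. That paper derives moments and a Gaussian limit under the CBP distribution. The agreement of this distribution with the true null distribution is supported by simulation, in dimension 10.

Block permutation is known to be valid for univariate mean-change statistics when the blocks grow (Kirch, 2007); Song (2026) reviews calibration under dependence. For graph statistics, the limit theorems of Chu and Chen (2019) and Zhu and Chen (2024) concern ordinary permutation. Graphs bring a particular difficulty, noticed in another context by Theiler (1986): neighbors in time become neighbors in space. The closest result we know is Proposition L.11 of arXiv:2612.23958. It shows that, under serial dependence and as $d\to\infty$, the shortest Hamiltonian path follows the time order and an uncorrected scan rejects. We know of no earlier result giving the true level of the CBP test as a function of dimension and block size.

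In this work, we give such a result for nearest neighbor graphs on a symmetric case of the autoregressive network model of Jiang, Li and Yao (2023). We prove a lower bound on the exponent of the block size, and we prove that the test is asymptotically exact above it. The whole transition takes place at dimensions of order $\log n$. Across it, the required block size climbs from $1$ through every power of $n$ below one.

Section 2 recalls the test and Section 3 states the results. Section 4 separates the edges by time lag and proves the lower bound. Section 5 shows that the bound is attained. Section 6 discusses the choice of $L$ and the limits of the results. The longer proofs are in Appendix A.

## 2. A brief review of Chen (2019)

Let $G$ be a similarity graph on $[n]=\{1,\dots,n\}$, built from $\mathbf y_1,\dots,\mathbf y_n$. Write $\mathrm{cut}_G(A)$ for the number of edges with exactly one end in $A$. The edge-count statistic is $R(t)=\mathrm{cut}_G([t])$, and small values suggest a change at $t$.

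Throughout, $L$ divides $n$ and $m=n/L$. A CBP places the indices on a circle, cuts it into $m$ blocks of length $L$ from a uniform starting point, and orders the blocks uniformly at random. Let $\pi(i)$ be the resulting position of $i$, and put
$$A_t^\pi=\{i:\pi(i)\le t\},\qquad R^\pi(t)=\mathrm{cut}_G(A_t^\pi),\qquad Z^\pi(t)=-\frac{R^\pi(t)-\mathsf E_{\rm CBP}R^\pi(t)}{\sigma(t)}.$$
Here $\sigma^2(t)$ is either $\mathsf{Var}_{\rm CBP}R^\pi(t)$ or its linear interpolation between multiples of $L$. Our results hold for both. A zero value of $\sigma(t)$ is replaced by one.

Fix $\epsilon\in(0,1/2)$, and set $n_0=\lfloor\epsilon n\rfloor$ and $n_1=n-n_0$. The $p$-value is
$$\hat p=\mathsf P_{\rm CBP}\Big(\max_{n_0\le t\le n_1}Z^\pi(t)\ge\max_{n_0\le t\le n_1}Z^{\rm id}(t)\Big).$$
Ordinary permutation is the case $L=1$. Since all orderings share one standardization,
$$\hat p\le \mathsf P_{\rm CBP}\big(R^\pi(t)\le R(t)\text{ for some }t\in[n_0,n_1]\big).\tag{2.1}$$

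## 3. A phase diagram for circular block permutation

### 3.1. The model

Fix $\rho\in(0,1)$, and put $q_h=(1-\rho^h)/2$ and $q=q_1$. Let $(\mathbf y_t)_{t\in\mathbb Z}$ be the stationary chain on $\{0,1\}^d$ in which each coordinate flips independently with probability $q$ at each step. The coordinates can be read as the potential links of a network. Their lag-$h$ autocorrelation is $\rho^h$, and there is no change-point.

We use the Hamming distance with random tie-breaking:
$$D_{ij}=|\mathbf y_i\oplus\mathbf y_j|+U_{ij},$$
where the marks $U_{ij}=U_{ji}$ are independent and uniform on $(0,1)$. Fix $k\ge1$. The graph $G$ joins two indices of $[n]$ if either is among the $k$ nearest neighbors of the other. The Euclidean distance gives the same graph.

### 3.2. The critical block size

Let $I_p(\delta)=\delta\log\frac\delta p+(1-\delta)\log\frac{1-\delta}{1-p}$. For $0\le\delta\le1/2$, define $I=I_{1/2}$ and
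$$J_h(\delta)=I_{q_h}(\delta)\mathbf 1_{\delta>q_h},\qquad \Lambda(\delta)=I(\delta)-I_q(\delta)=(1-\delta)\log(1+\rho)+\delta\log(1-\rho).$$
Let $\delta_c\in[0,1/2)$ solve $cI(\delta_c)=1$, with $\delta_c=0$ if $c\le1/\log2$. Set
$$\lambda^*(c)=\begin{cases}c\Lambda(\delta_c)-\frac12,& c\le 1/I(q),\\[1mm] \dfrac12\displaystyle\min_{\substack{0\le\delta\le1/2\\ a,b\ge1,\ a+b=k+1}}\big\{\max(1,cI(\delta))+cJ_a(\delta)+cJ_b(\delta)\big\},& c\ge1/I(q).\end{cases}\tag{3.1}$$

**Theorem 3.1.** *In the model of Section 3.1, suppose that $d/\log n\to c\in(0,\infty)$ and $\log L/\log n\to\lambda\in[0,1)$.*

*(i) If $\lambda<\lambda^*(c)$, then $\hat p\to0$ in probability. The type I error tends to one at every level.*

*(ii) If $\lambda>\lambda^*(c)$, then $\hat p$ converges in distribution to the uniform law on $[0,1]$. The test is asymptotically exact.*

**Corollary 3.2.** *In the same setting there are constants $0<c_{\rm lo}<c_{\rm hi}<\infty$, with $c_{\rm lo}$ independent of $k$, such that:*

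*(a) For $L=n^{o(1)}$, including $L=1$ and every fixed $L$, the test is asymptotically exact if $c<c_{\rm lo}$, and its type I error tends to one if $c>c_{\rm lo}$.*

*(b) The critical exponent equals $1/2$ exactly when $1/I(q)\le c\le1/I(q_{\lceil k/2\rceil})$.*

*(c) If $c>c_{\rm hi}$, the type I error tends to one for every $\lambda<1$.*

*Proof.* The function $\lambda^*$ is continuous. Its first branch is linear up to $c=1/\log2$ and then equals $\frac12-(I_q/I)(\delta_c)$. The function $I_q'I-I_qI'$ vanishes at $q$ and has derivative $I''\Lambda>0$ on $(0,q)$. So $I_q/I$ decreases there, and the first branch increases strictly from $-1/2$ to $1/2$.

The second branch equals $1/2$ exactly when $\delta_c\le q_{\min(a,b)}$ for some admissible $a,b$. Afterwards it increases strictly to infinity. Define $c_{\rm lo}$ and $c_{\rm hi}$ by $\lambda^*=0$ and $\lambda^*=1$. ∎

For $\rho=0.1$ and $k=1$, formula (3.1) gives $c_{\rm lo}\approx17.5$, $1/I(q)\approx200$ and $c_{\rm hi}\approx598$.

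**Remark 3.3.** The number $I(q_h)$ is the capacity of the binary symmetric channel from $\mathbf y_t$ to $\mathbf y_{t+h}$. Nearest neighbor search resembles decoding a random code of rate $1/c$, and the two branches of (3.1) are analogues of the exponents of Arimoto (1973) and Gallager (1965). Related thresholds arise in recovering hidden cycles, hidden nearest neighbor graphs and planted matchings (Bagaria et al., 2020; Ding et al., 2021; Kunisky and Niles-Weed, 2022).

### 3.3. The minimum spanning tree on Gaussian data

The next result covers the Gaussian autoregression simulated in Chen (2019), with a constant that we do not optimize. Its first assertion is a quantitative version, for spanning trees and allowing a mean shift, of the time-following phenomenon cited in Section 1.

**Theorem 3.4.** *For each $\rho\in(0,1)$ there is a constant $C$ with the following property. Let $\mathbf z_t=\rho\mathbf z_{t-1}+\boldsymbol\varepsilon_t$ be a stationary Gaussian autoregression with marginal law $\mathcal N(0,\Sigma)$, and let $\mathbf y_t=\mathbf z_t+\mu\mathbf 1_{t>\tau}$. Suppose that*
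$$\operatorname{tr}\Sigma\ge C\|\Sigma\|\log n>0,\qquad \mu^{T}\Sigma\mu\le(\operatorname{tr}\Sigma)^2/(C\log n).$$
*With probability at least $1-1/n$, the Euclidean minimum spanning tree is the path $1,2,\dots,n$, and $\hat p\le9L/n$ simultaneously for all $L$ dividing $n$. For any test that sees only the time-labeled tree, the rejection probabilities under $\mu$ and under no change differ by at most $1/n$.*

*Proof.* Write
$$\|\mathbf y_j-\mathbf y_i\|^2=2(1-\rho^{j-i})\operatorname{tr}\Sigma+\|\mu\|^2\mathbf 1_{i\le\tau<j}+e_{ij},\qquad i<j.$$
For $\mathbf z\sim\mathcal N(0,\Sigma)$, we have $|\|\mathbf z\|^2-\operatorname{tr}\Sigma|\le2(x\|\Sigma\|\operatorname{tr}\Sigma)^{1/2}+2x\|\Sigma\|$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000). The cross term in $e_{ij}$ is Gaussian with variance at most $8\mu^T\Sigma\mu$. Take $x=4\log n$ and $C$ large. Then all $|e_{ij}|<\rho(1-\rho)\operatorname{tr}\Sigma$ with probability at least $1-1/n$.

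On this event, each pair with $j-i\ge2$ is the strictly longest edge of the cycle $i,i+1,\dots,j$. So the tree is the path. This holds under both hypotheses, which proves the last assertion.

On the path, $R(t)=1$. Thus $R^\pi(t)\le R(t)$ forces $A^\pi_t=[t]$ or $A_t^\pi=[n]\setminus[n-t]$. Condition on the blocking. In either case, the $a$ blocks that meet $A_t^\pi$ are determined by $a$ and must come first. If $a=m$, the block containing $n$ must come last. By (2.1),
$$\hat p\le2\sum_{a=1}^{m-1}\binom ma^{-1}+\frac1m\le\frac9m.\qquad∎$$

**Remark 3.5.** For $\Sigma=(0.6^{|i-j|})$ we have $\|\Sigma\|\le4$. Once $d\ge4C\log n$, the tree is therefore blind to shifts up to order $d/\sqrt{\log n}$. By the same tail bounds, $\max_t\|\mathbf y_{t+1}-\mathbf y_t\|$ detects a large multiple of $(d\log n)^{1/4}$ when the parameters are known.

## 4. Short and long edges under CBP

We return to the setting of Theorem 3.1. We show that about $n^{1-\kappa}$ edges have a short time lag and about $n^\nu$ have a long one. A CBP breaks about $n^{1-\kappa}/L$ short edges, and this bias competes with noise of order $n^{\nu/2}$ from the long edges.

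### 4.1. Notation and a decomposition of the graph

An event is *overwhelming* if it fails with probability $O(n^{-C})$ for every $C$. We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_p=O(n^\eta a)$ for all fixed $p\ge1$ and $\eta>0$, uniformly in the indices and deterministic sets involved. Such bounds survive a maximum over polynomially many variables. Our counts are polynomially bounded, so we may prove these bounds on overwhelming events.

Put $M=\lceil\log^2n\rceil$. Generate the chain by drawing a fresh fair bit for each coordinate at each time, and adopting it with probability $1-\rho$. Truncate this construction as follows: if a coordinate adopted no bit in $(t-M,t]$, give it at time $t$ the fresh bit drawn at $t$. The two versions agree on $[-n,2n]$ with overwhelming probability.

We use the truncated version, except when computing the law of increments. It is stationary, has uniform marginals, and is invariant under adding a fixed vector to all observations. Let $\omega_t$ collect the draws at time $t$ and the marks $(U_{tj})_{j>t}$. The $\omega_t$ are independent, and $\mathbf y_t$ depends only on $\omega_{t-M+1},\dots,\omega_t$.

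We use two concentration tools. First, if $0\le X_i\le M^{O(1)}$ and $X_i$ depends only on the $\omega_t$ with $|t-i|=O(M)$, then
$$\textstyle\sum_iX_i\prec\mathsf E\sum_iX_i+1.\tag{4.1}$$
This follows by splitting into residue classes and applying Chernoff's bound.

Second, if $f$ is a function of finitely many $\omega_t$, and $f_t$ does not depend on $\omega_t$, then
$$\|f-\mathsf Ef\|_p\le C_p\Big\|\Big(\sum_t(f-f_t)^2\Big)^{1/2}\Big\|_p,\qquad p\ge2.\tag{4.2}$$
This is an Efron–Stein moment inequality (compare Boucheron et al., 2005). To see it, put $h_t=f-f_t$. The martingale differences of $f$ are $\mathsf E(h_t|\mathcal F_t)-\mathsf E(h_t|\mathcal F_{t-1})$. Apply Burkholder's inequality, and then the inequality $\|(\sum\mathsf E(h_t|\mathcal F_t)^2)^{1/2}\|_p\le C_p\|(\sum h_t^2)^{1/2}\|_p$ of Stein (1970), which holds for every filtration.

Let $F$ be the distribution function of $\mathrm{Bin}(d,\frac12)$ plus an independent uniform mark. Define $r$ and $r'$ by $F(r)=M^2/n$ and $F(r')=1/(2n)$. Let $\mathcal E$ be the event that every $i\in[n]$ has

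- at least $k$ indices $j\in[n]$ with $|i-j|>20M$ and $D_{ij}<r$, and
- at most $2M^2$ indices $j\in[n]$ with $|i-j|>M$ and $D_{ij}<r$.

Given $\mathbf y_i$, these counts are binomial with mean $(1+o(1))M$ within each residue class modulo $M$. Hence $\mathcal E$ is overwhelming. On $\mathcal E$, every edge of $G$ has length less than $r$.

The *near list* of $i$ is $\{D_{ij}:j\in\mathbb Z,\ 0<|i-j|\le M\}$. Let $T_i$ be its $k$th smallest entry. Define the set of *arcs*
$$\Gamma=\{(i,j)\in[n]^2:\ |i-j|>20M,\ D_{ij}<\min(r,T_i)\}.$$
Each ordered pair with lag above $20M$ is an arc with probability $N/n^2$, where
$$N=n^2\int_0^r\mathsf P(T_0>x)\,dF(x)\le nM^2.$$

For $\Gamma'\subset\Gamma$, pool the near list of $i$ with the lengths of the arcs of $\Gamma'$ with tail $i$. *Select* those arcs whose lengths are among the $k$ smallest pooled values. Let $H(\Gamma')$ be the undirected simple graph of selected arcs, and put $H=H(\Gamma)$. The shortest arc from each tail is selected, so $|H(\Gamma')|\ge|\Gamma'|/(4M^2)$ on $\mathcal E$.

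Let $S$ be the set of edges of $G$ with lag at most $M$. Call a pair *intermediate* if $M<|i-j|\le20M$ and $D_{ij}<r$. By (4.1), there are $O_\prec(1)$ intermediate pairs. Suppose $\mathcal E$ holds and $i\in(M,n-M]$ lies in no intermediate pair. Then the selected arcs from $i$ lead exactly to those of its $k$ nearest neighbors that have lag above $M$. So $G\setminus S$ and $H$ differ in $O_\prec(1)$ edges.

Define the centered cut
$$X_H(A)=\mathrm{cut}_H(A)-2\tfrac{|A|}n\big(1-\tfrac{|A|}n\big)|H|.$$
For each fixed CBP $\pi$, and with $u=t/n$, we obtain
$$R^\pi(t)=2u(1-u)|H|+X_H(A_t^\pi)+\mathrm{cut}_S(A_t^\pi)+O_\prec(1).\tag{4.3}$$

### 4.2. Analytic expressions for the two exponents

Set $(\kappa,\nu)=(1-c\Lambda(\delta_c),\,1)$ if $c\le1/I(q)$, and $(\kappa,\nu)=(0,\,2-2\lambda^*)$ otherwise. In both cases $\lambda^*=1-\kappa-\nu/2$.

**Lemma 4.1.** *We have $N=n^{\nu+o(1)}$ and $\mathsf P(D_{01}<r)=n^{-\kappa+o(1)}$. The probability that $D_{01}<r'$ and $D_{01}$ is the smallest entry of the near list of $0$ is also $n^{-\kappa+o(1)}$.*

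The proof is in Appendix A.1. The set $A_t^\pi$ is a union of at most $m+1$ intervals, and $D_{0h}$ is stochastically increasing in $h$. By (4.1),
$$\mathrm{cut}_S(A^\pi_t)\prec mn^{-\kappa}+1,\qquad \mathrm{cut}_S([t])\prec1.\tag{4.4}$$

We also need an exchangeable approximation of $H$, which we obtain by Bernstein's device of separated blocks. Let $K=\lfloor n^\eta\rfloor$ with $0<\eta\le1/3$. Divide $[n]$ into $v=\lfloor n/K\rfloor$ consecutive *$K$-blocks* and a remainder. The *core* of a $K$-block omits $10M$ indices at each end. Let $\Gamma^\circ$ consist of the arcs joining different cores, and put $H^\circ=H(\Gamma^\circ)$.

The cores, together with their near lists, are independent and identically distributed, and they are more than $20M$ apart. Hence the law of $H^\circ$ is invariant under permuting the $K$-blocks.

**Lemma 4.2.** *Let $P\subset[n]^2$ and $A,A'\subset[n]$ be deterministic.*

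*(a) $|\Gamma\cap P|-\mathsf E|\Gamma\cap P|\prec(N|P|/n^2)^{1/2}+1$.*

*(b) There is $p_H\le2N/n^2$ with $\sum_e|\mathsf P(e\in H)-p_H|\prec1$, the sum being over all unordered pairs.*

*(c) $X_H(A)-X_H(A')\prec(N|A\triangle A'|/n)^{1/2}+1$. In particular, $X_H(A)\prec\sqrt N+1$.*

*(d) If $A$ is a union of $K$-blocks, then $X_H(A)-X_{H^\circ}(A)\prec(N/K)^{1/2}+K$.*

The proof is in Appendix A.2.

### 4.3. The lower bound

*Proof of Theorem 3.1(i).* Since $\lambda<\min(\lambda^*,1)$, the quantity $mn^{-\kappa}$ exceeds $\sqrt N+1$ by a positive power of $n$.

Condition on the blocking. Let $f$ count the indices $i<n$ that end a block and satisfy both of the following:

- $D_{i,i+1}<r'$, and this is the smallest entry of the near list of $i$;
- no $j\in[n]$ with $|i-j|>20M$ has $D_{ij}<r'$.

Given the first condition, the second has probability at least $1-nF(r')=1/2$. By Lemma 4.1, $\mathsf Ef=mn^{-\kappa+o(1)}$.

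Form $f_t$ by ignoring all $i$ and $j$ within $2M$ of $t$. On $\mathcal E$, each $t$ changes at most $M^{O(1)}$ terms, and each term is changed by at most $M^{O(1)}$ values of $t$. Only terms with $D_{i,i+1}<r'$ can change. By (4.1) and (4.2), $f-\mathsf Ef\prec(mn^{-\kappa})^{1/2}$, so $f/\mathsf Ef\to1$ in probability.

Each counted $i$ that lies in no intermediate pair gives an edge $\{i,i+1\}\in S$ between consecutive blocks. At least a third of these edges can be chosen so that no two share a block.

Now order the blocks at random. A chosen edge has one block among the first $\lfloor\epsilon m/2\rfloor$ and the other among the last $\lfloor\epsilon m/2\rfloor$ with probability $\epsilon^2/2+o(1)$. These events have pairwise covariances $O(1/m)$. Such an edge is cut at every $t\in[n_0,n_1]$. By Chebyshev's inequality, with probability tending to one,
$$\min_{n_0\le t\le n_1}\mathrm{cut}_S(A_t^\pi)\ge\epsilon^2\,\mathsf Ef/10.$$

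By (4.3), (4.4) and Lemma 4.2(c), uniformly in $t$,
$$R^\pi(t)-R(t)=\mathrm{cut}_S(A_t^\pi)+O_\prec(\sqrt N+1).$$
This is positive throughout the scan range with probability tending to one. Then (2.1) gives $\mathsf E\hat p\to0$. ∎

## 5. The $p$-value above the threshold

Assume now that $\lambda^*<\lambda<1$. Then $\nu>0$, and $\sqrt N$ exceeds $mn^{-\kappa}+1$ by a positive power of $n$.

### 5.1. Joint limit of the observed and permuted processes

Let $W$ be a loopless multigraph on $v$ vertices with $|W|$ edges. Write $W_{ab}$ for its multiplicities, $W_a$ for its degrees, $\bar W$ for the mean degree and $\Delta$ for the maximum degree. Put
$$\alpha=\sum_{a<b}W_{ab}^2,\qquad\beta=\sum_a(W_a-\bar W)^2,\qquad s(u)^2=(1-2u)^2u(1-u)\beta+4u^2(1-u)^2\alpha.$$
For an empty multigraph, read $\alpha$ as one.

Let $\Phi$ and $\Psi$ be independent, continuous, centered Gaussian processes with covariances $u\wedge u'-uu'$ and $(u\wedge u'-uu')^2$. On $\mathcal U=[\epsilon/2,1-\epsilon/2]$, define the unit-variance process
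$$g(u)=\frac{(1-2u)\sqrt\beta\,\Phi(u)-2\sqrt\alpha\,\Psi(u)}{s(u)}.\tag{5.1}$$
Its two components correspond to the two processes of Chu and Chen (2019). On $\mathcal U$,
$$|1-2u|\sqrt{\alpha+\beta}+\sqrt\alpha\le C_\epsilon\,s(u).\tag{5.2}$$

Give the vertices independent uniform labels $V_a\in[0,1]$. Let $\hat u$ be the fraction of labels that are at most $u$, and put
$$X_W(u)=\mathrm{cut}_W\{a:V_a\le u\}-2\hat u(1-\hat u)|W|.$$

**Lemma 5.1.** *Fix $\gamma_0>0$. Uniformly over multigraphs with $\alpha\ge v^{\gamma_0}$ and $\Delta\le\alpha^{1/24}$, the labels can be coupled with $(\Phi,\Psi)$ so that $\mathsf E\sup_{\mathcal U}|X_W/s-g|^2\to0$ as $v\to\infty$.*

For small $L$ we also need to know that $\alpha$ and $\beta$ hardly depend on the block size.

**Lemma 5.2.** *Suppose $\lambda^*<0$. Then $\gamma=(1-c\log(1+\rho^2))/2$ is positive. Divide the circle $[n]$ into consecutive intervals of a common length at most $K$, discarding a remainder of fewer than $K$ indices. The multigraph that $H$ induces between these intervals satisfies*
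$$\mathsf E\big|\alpha-\mathsf E|H|\big|+\mathsf E\Big|\beta-\sum_{i=1}^n\mathsf{Var}(\deg_Hi)\Big|\prec K^2n^{1-\gamma}.$$

Choose $\eta<\min(\nu/50,(1-\lambda)/2)$. Require also $\eta<\lambda/2$ if $\lambda>0$, and $\eta<\gamma/4$ if $\lambda=0$. From now on, $W$ is the multigraph that $H^\circ$ induces on the $K$-blocks. By Lemma 4.2(a), with overwhelming probability,
$$\alpha\ge|H^\circ|\ge N/(8M^2),\qquad\Delta\le2M^2K.\tag{5.3}$$
So Lemma 5.1 applies to $W$.

**Theorem 5.3.** *Assume $\lambda^*<\lambda<1$ and fix $B\ge1$. Let $\pi_0=\mathrm{id}$, and let $\pi_1,\dots,\pi_B$ be independent CBPs. With $u=t/n$, put*
$$Y_l(t)=\frac{R^{\pi_l}(t)-2u(1-u)|H|}{s(u)}.$$
*There are independent copies $(\Phi_l,\Psi_l)$ of $(\Phi,\Psi)$, jointly independent of $(\alpha,\beta)$, whose processes (5.1) satisfy*
$$\mathsf E\max_{t/n\in\mathcal U}|Y_l(t)-g_l(t/n)|^2\to0,\qquad l=0,\dots,B.$$

These three statements are proved in Appendices A.3–A.5.

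### 5.2. Uniformity of the $p$-value

We compare several independent permutations, as in Hoeffding (1952).

*Proof of Theorem 3.1(ii).* Maxima in the next display are over $t/n\in\mathcal U$. By Jensen's inequality and Theorem 5.3,
$$\mathsf E\max_t|\mathsf E_{\rm CBP}Y_1(t)|\le\mathsf E\sup_{\mathcal U}\Big|\frac1B\sum_{l=1}^Bg_l\Big|+o(1),$$
$$\mathsf E\max_t|\mathsf E_{\rm CBP}Y_1(t)^2-1|\le\mathsf E\sup_{\mathcal U}\Big|\frac1B\sum_{l=1}^Bg_l^2-1\Big|+o(1).$$
By (5.2), the coefficients of $\Phi_l$ and $\Psi_l$ in $g_l$ are uniformly bounded. Apply the law of large numbers in $C[0,1]$ to $\Phi_l,\Psi_l,\Phi_l^2,\Phi_l\Psi_l$ and $\Psi_l^2$. Both expectations on the right then tend to zero as $B\to\infty$, uniformly in $n$. Hence both left sides tend to zero as $n\to\infty$.

It follows that $\mathsf{Var}_{\rm CBP}R^\pi(t)/s(t/n)^2\to1$ uniformly in probability. Interpolation does not change this. Indeed $\beta\le2\Delta\alpha$, so $s^2$ changes by a factor $1+O(\Delta/m)=1+o(1)$ over an interval of length $1/m$. Therefore
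$$\max_{n_0\le t\le n_1}Z^{\pi_l}(t)=\max_{n_0\le t\le n_1}\{-g_l(t/n)\}+o_P(1).$$

Given $(\alpha,\beta)$, the maxima on the right are independent and identically distributed, with uniformly bounded means. A maximum $Q$ of finitely many jointly Gaussian standard variables satisfies $\sup_x\mathsf P(|Q-x|\le h)\le4h(\mathsf EQ+1)$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 3). So the $o_P(1)$ errors change the order of the maxima with probability tending to zero. Thus
$$\mathsf E\hat p^B=\mathsf P\Big(\max_tZ^{\pi_l}(t)\ge\max_tZ^{\pi_0}(t)\text{ for }l=1,\dots,B\Big)\to\frac1{B+1}.$$
These are the moments of the uniform law. ∎

## 6. Discussion

### 6.1. Choice of $L$

In the network model, the autocorrelation function does not depend on $c$, while the required block size depends strongly on it. The range of dependence of the coordinates is therefore not enough to choose $L$. In the setting of Theorem 3.4, the bound on $\hat p$ holds for all $L$ at once. So it also covers every data-driven choice among the divisors of $n$ with $L=o_P(n)$.

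### 6.2. Extension to other graphs

The obstruction can be removed by changing the graph, using the exclusion window of Theiler (1986). In the network model, join each $i$ to its $k$ nearest neighbors among the indices with $|i-j|>20M$. Our proof of Theorem 3.1(ii) for $\lambda>0$ then applies with empty near lists, $T_i=\infty$, $N=nM^2$ and $S=\emptyset$. The resulting test is asymptotically exact for every $c$ and every $\lambda\in(0,1)$.

Theorem 3.1 does not treat $\lambda=\lambda^*(c)$, $\lambda=1$, or block sizes that do not divide $n$. Its proof uses the fact that all balls of a given radius have the same probability. We have not determined the exact curve for Gaussian data or for the minimum spanning tree.

## Appendix A: Proofs for theorems and lemmas

### A.1. Proof of Lemma 4.1

By Stirling's formula, uniformly for $0\le x\le d/2$:

- $F$ has density $e^{-dI(x/d)+o(d)}$;
- $D_{01}$ has density $e^{d\Lambda(x/d)+O(1)}$ with respect to $F$;
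- $\mathsf P(D_{0h}>x)=e^{-dJ_h(x/d)+o(d)}$ for each fixed $h$.

Thus $r/d$ and $r'/d$ tend to $\delta_c$. Let $x$ be $r$ or $r'$. If $\delta_c=0$, then $\mathsf P(D_{01}<x)=F(x)n^{c\Lambda(0)+o(1)}$. If $0<\delta_c\le q$, this probability is $n^{-cI_q(\delta_c)+o(1)}$. If $\delta_c>q$, it tends to one. In each case it is $n^{-\kappa+o(1)}$.

We next show that the chain rarely returns to a ball that it has left. Fix $a$, let $x\le r$, and condition on the chain and marks up to time $a$, with $D_{0a}\ge x$. For $h>a$, the Hamming distance at lag $h$ has conditional mean
$$d/2-\big(d/2-|\mathbf y_0\oplus\mathbf y_a|\big)\rho^{h-a}\ \ge\ x+(1-\rho)(d/2-x)-1.$$
Since $\delta_c<1/2$, Hoeffding's inequality gives, uniformly,
$$\mathsf P\big(D_{0h}>x\text{ for all }a<h\le M\ \big|\ \text{the past}\big)\ge1-Me^{-\Omega(d)}=1-o(1).\tag{A.1}$$

The forward and backward distances from $0$ are independent and have the same law. Hence
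$$\mathsf P\big(D_{01}<\min(r',D_{0,-1})\big)\ge\tfrac12\mathsf P(D_{01}<r').$$
Applying (A.1) on both sides with $x=D_{01}$ proves the last assertion of the lemma.

If $T_0>x$, the first forward lag $a$ and the first backward lag $b$ at distance above $x$ satisfy $a+b\le k+1$. Together with stochastic monotonicity in the lag, this gives the upper bound in
$$\mathsf P(T_0>x)\asymp\max_{a+b=k+1}\mathsf P(D_{0a}>x)\,\mathsf P(D_{0b}>x),\qquad x\le r.$$
The lower bound follows from (A.1).

If $\delta_c\le q$, the right side is $n^{-o(1)}$, so $N=n^{1+o(1)}$. Otherwise, integration against $F$ gives
$$\frac{\log N}{\log n}\to2-c\min_{\delta\le\delta_c,\ a+b=k+1}(I+J_a+J_b)(\delta).$$
This equals $2-2\lambda^*$, because the minimum in (3.1) is attained at some $\delta\le\delta_c$. ∎

### A.2. Proof of Lemma 4.2

Let $\Gamma^t$ be the set of arcs with neither end within $2M$ of $t$. Neither $\Gamma^t$ nor $H(\Gamma^t)$ depends on $\omega_t$. In each use of (4.2) below, $f_t$ is $f$ computed from $\Gamma^t$.

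Say that $t$ *affects* an arc if some arc with the same tail lies outside $\Gamma^t$. Only affected arcs can change their selection status. On $\mathcal E$, each $t$ affects at most $M^{O(1)}$ arcs, and each arc is affected by at most $M^{O(1)}$ values of $t$. By Cauchy–Schwarz, for any weights $a_e$,
$$\sum_t\Big(\sum_{e\text{ affected by }t}|a_e|\Big)^2\le M^{O(1)}\sum_{e\in\Gamma}a_e^2.\tag{A.2}$$

**(a)** For $f=|\Gamma\cap P|$, (4.2) and (A.2) give $\|f-\mathsf Ef\|_p\le M^{O(1)}(\|f\|_p^{1/2}+1)$. Solving this inequality gives $f\prec\mathsf Ef+1$. Substituting back proves the claim.

**(b)** Call a pair *regular* if its ends are more than $100M$ from each other and from $1$ and $n$. Take regular pairs $e=\{i,j\}$ and $e'=\{i',j'\}$ whose four indices are mutually more than $100M$ apart. Around each of the four, form a buffer of the indices at distance in $(30M,31M]$. Let $\tilde H$ be the graph obtained after deleting all arcs that meet a buffer.

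The observations in the four windows inside the buffers, and those in the exterior, form five independent families. Exchanging the windows of $i$ and $i'$, and those of $j$ and $j'$, preserves their joint law with the marks. Hence $\mathsf P(e\in\tilde H)=\mathsf P(e'\in\tilde H)$.

The events $e\in H$ and $e\in\tilde H$ differ only if, for one orientation of $e$, we have $(i,j)\in\Gamma$ and $D_{il}<r$ for some $l$ in a buffer. For each such $l$, these two events are independent. The total probability is $O(M)(N/n^2)(M^2/n)\prec n^{-2}$.

Any two regular pairs can both be compared with a third. So all regular pairs have probability $p_H+O_\prec(n^{-2})$, where $p_H$ is the value for one of them. The remaining $O(nM)$ pairs each have probability at most $2N/n^2$. Summing proves (b).

**(c)** With $w=|A|/n$,
$$\sum_e\big\{\mathbf 1_{e\text{ is cut by }A}-2w(1-w)\big\}=nw(1-w).$$
Since $np_H\prec1$, part (b) gives $\mathsf EX_H(A)\prec1$.

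The difference in (c) equals $\sum_{e\in H}a_e$, where $|a_e|\le\mathbf 1_{e\text{ meets }A\triangle A'}+2|A\triangle A'|/n$. By (a), $\sum_\Gamma a_e^2\prec N|A\triangle A'|/n+1$. Now apply (A.2) and (4.2).

**(d)** If $A$ consists of $a$ blocks, exchangeability gives
$$\mathsf E\,\mathrm{cut}_{H^\circ}(A)=\frac{2a(v-a)}{v(v-1)}\,\mathsf E|H^\circ|.$$
Hence $\mathsf EX_{H^\circ}(A)=O(N/v)\prec K$.

Let $f=X_H(A)-X_{H^\circ}(A)$. An edge contributes to $f-f_t$ only if it comes from an arc affected by $t$ and one of its ends is the tail of an arc of $\Gamma\setminus\Gamma^\circ$. By (A.2), $\sum_t(f-f_t)^2\le M^{O(1)}|\Gamma\setminus\Gamma^\circ|$ on $\mathcal E$. The excluded arcs lie in a deterministic set of $O(n^2M/K+nK)$ pairs. So (a) gives $|\Gamma\setminus\Gamma^\circ|\prec N/K+K$, and (4.2) completes the proof. ∎

### A.3. Proof of Lemma 5.1

Put $\xi_a(u)=\mathbf 1_{V_a\le u}-u$ and
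$$\Phi_v=\frac{\sum_a(W_a-\bar W)\xi_a}{\sqrt{\alpha+\beta}},\qquad\Psi_v=\frac{\sum_{a<b}W_{ab}\xi_a\xi_b}{\sqrt\alpha}.$$
Expanding the cut gives
$$X_W(u)=(1-2u)\sqrt{\alpha+\beta}\,\Phi_v(u)-2\sqrt\alpha\,\Psi_v(u)+2|W|(\hat u-u)^2.\tag{A.3}$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the supremum of the last term has $L^2$ norm $O(|W|/v)=O(\Delta)=o(\sqrt\alpha)$.

Consider any sequence of admissible multigraphs. Passing to a subsequence, assume $\beta/(\alpha+\beta)\to b$. The covariances of $(\Phi_v,\Psi_v)$ then converge to those of $(\sqrt b\,\Phi,\Psi)$.

We bound cumulants as in Janson (1988). A linear combination of finitely many values of $\Phi_v$ and $\Psi_v$ has one summand per vertex and one per edge. Each summand is $O(\Delta/\sqrt\alpha)$ and shares a label with $O(\Delta)$ others. Their sup norms add up to $O(|W|/\sqrt\alpha)=O(\sqrt\alpha)$. A joint cumulant vanishes unless its summands are connected through shared labels. So the cumulant of order $j\ge3$ is
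$$O\big(\Delta^{2(j-1)}\alpha^{1-j/2}\big)=O(\theta^{j/2}),\qquad\theta=\alpha^{-1/6}.$$
This proves convergence of the finite-dimensional distributions.

It also shows that an increment over an interval of length $h$ has $L^j$ norm $O((h+\theta)^{1/2})$ for each $j$. By Kolmogorov's criterion, the polygonal interpolations on a grid of mesh of order $\theta$ are tight, and their suprema have bounded fourth moments.

To control the interpolation error, refine the grid to mesh of order $v^{-2}$. The largest increment from a coarse point to a fine point of the same cell has $L^j$ norm $O(v^{2/j}\theta^{1/2})$, which tends to zero for large $j$. Within a fine cell, each process changes by $O(\Delta/\sqrt\alpha)$ times one plus the number of labels in the cell. The largest such number has bounded moments.

Thus $(\Phi_v,\Psi_v)$ converges weakly in the sup norm, with bounded fourth moments. Skorokhod's representation gives a coupling with convergence in $L^2$. The lemma follows from (A.3) and (5.2). Uniformity holds because the sequence was arbitrary. ∎

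### A.4. Proof of Lemma 5.2

Since $\lambda^*<0$, we have $\kappa>1/2$, $\delta_c<q$ and $c\Lambda(\delta_c)<1/2$. Pinsker's inequality gives $\Lambda(\delta_c)\ge\Lambda(q)=I(q)\ge\rho^2/2$. Hence $c\rho^2<1$, and $0<\gamma<1/2<\kappa$.

Changing one edge changes $\alpha$ and $\beta$ by $O_\prec(K)$. By (4.2), both are within $O_\prec(K\sqrt n)$ of their means, so it remains to compute the means.

By Lemma 4.2(a), only $O_\prec(K)$ edges have lag at most $2K+M$, meet the remainder, or meet an interval that wraps around the circle. Their total effect is $O_\prec(K^2)$. We may therefore include or omit them freely.

**The mean of $\alpha$.** Suppose that $(i,j)\ne(i',j')$ and $\max(i,i')+M<\min(j,j')$. Up to an error $d\rho^M$ in total variation, $\mathbf y_i\oplus\mathbf y_j$ is uniform and independent of
$$\boldsymbol\xi=\mathbf y_i\oplus\mathbf y_{i'}\oplus\mathbf y_j\oplus\mathbf y_{j'}.$$
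The coordinates of $\boldsymbol\xi$ are independent Bernoulli$(q_h)$ variables for some $h\ge1$. For any fixed $\mathbf x$, the weight $|\mathbf x\oplus\boldsymbol\xi|$ stochastically dominates $\mathrm{Bin}(d,q)$. By Lemma 4.1,
$$\mathsf P(D_{ij}<r,\ D_{i'j'}<r)\prec n^{-1-\kappa}.\tag{A.4}$$
The difference between $\alpha$ and the number of edges counts ordered pairs of distinct edges joining the same two intervals. By (A.4), its mean is $O_\prec(K^2n^{1-\kappa})$.

**The mean of $\beta$.** We may take $W_a$ to be the sum of $\deg_Hi$ over the $a$th interval. If there are $v'$ intervals,
$$\mathsf E\beta=\sum_a\mathsf{Var}\,W_a+\sum_a(\mathsf EW_a-\mathsf E\bar W)^2-v'\,\mathsf{Var}\,\bar W.$$
The second term is $O_\prec(1)$ by Lemma 4.2(b). The third is $O_\prec(K)$ by (4.2). So it suffices to prove
$$\mathsf{Cov}(\deg_Hi,\deg_Hj)\prec Kn^{-\gamma},\qquad0<|i-j|\le K.\tag{A.5}$$

Let $\mathcal N=[i-K-30M,\,i+K+30M]$. For $l\in[n]\setminus\mathcal N$, pool its near list with the distances $D_{ll'}$ for $l'\in[n]\setminus\mathcal N$ and $|l-l'|>20M$. Let $r_l$ be the minimum of $r$ and the $k$th smallest pooled value.

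For a point $\mathbf x\in\{0,1\}^d$ with marks $U=(U_l)$, put $D_l=|\mathbf x\oplus\mathbf y_l|+U_l$. Let $\varphi(\mathbf x,U)$ count the $l\in[n]\setminus\mathcal N$ such that either $D_l<r_l$, or $D_l<r$ and $D_l$ is among the $k$ smallest of these distances. The random function $\varphi$ is independent of $\mathbf y_i$, $\mathbf y_j$ and their marks.

We have $\deg_Hi=\varphi(\mathbf y_i,(U_{il})_l)$ unless one of the following occurs:

- $D_{il'}<r$ for some $l'\in\mathcal N\setminus\{i\}$;
- $D_{il}<r$ and $D_{l'l}<r$ for some $l\in[n]\setminus\mathcal N$ and $l'\in\mathcal N\setminus\{i\}$ with $|l-l'|>20M$.

By Lemma 4.1 and (A.4), these events have probability $O_\prec(Kn^{-\kappa})$. The same holds for $j$, and all the counts involved are $O_\prec(1)$. Average over the marks, writing $\bar\varphi(\mathbf x)=\mathsf E_U\varphi(\mathbf x,U)$. Then
$$\mathsf{Cov}(\deg_Hi,\deg_Hj)=\mathsf{Cov}\big(\bar\varphi(\mathbf y_i),\bar\varphi(\mathbf y_j)\big)+O_\prec(Kn^{-\kappa}).$$

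Expand $\bar\varphi(\mathbf x)=\sum_{\mathbf z}\hat\varphi(\mathbf z)(-1)^{\mathbf z\cdot\mathbf x}$, and let $b_{\mathbf z}=\mathsf{Var}\,\hat\varphi(\mathbf z)$. Translation invariance gives $\mathsf E\hat\varphi(\mathbf z)=0$ for $\mathbf z\ne0$. Up to the truncation error, the last covariance is therefore
$$\sum_{\mathbf z}\rho^{|i-j||\mathbf z|}\,b_{\mathbf z}.$$

Parseval's identity gives $\sum_{\mathbf z}b_{\mathbf z}\prec1$. To bound a single $b_{\mathbf z}$, omit all $l$ and $l'$ within $2M$ of $t$ from the definition of $\varphi$. On $\mathcal E$, this removes or changes at most $M^{O(1)}$ of the thresholds $r_l$. It changes $\varphi(\mathbf x,U)$ by at most $M^{O(1)}$, and only if $D_l<r$ for one of these $l$. For uniform $(\mathbf x,U)$, that has probability at most $M^{O(1)}/n$.

So $\hat\varphi(\mathbf z)$ changes by at most $M^{O(1)}/n$, and (4.2) gives $b_{\mathbf z}\prec1/n$. By Cauchy–Schwarz,
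$$\sum_{\mathbf z}\rho^{|\mathbf z|}b_{\mathbf z}\le\Big(\sum_{\mathbf z}b_{\mathbf z}\Big)^{1/2}\Big(\sum_{\mathbf z}\rho^{2|\mathbf z|}b_{\mathbf z}\Big)^{1/2}\prec\Big(\frac{(1+\rho^2)^d}n\Big)^{1/2}\prec n^{-\gamma}.$$
This proves (A.5). ∎

### A.5. Proof of Theorem 5.3

Call an error *negligible* if its maximum over $t$ has $L^2$ norm $O(\sqrt Nn^{-a})$ for some $a>0$. By (5.2) and (5.3), such an error vanishes in $L^2$ after division by $s$. By (4.3) and (4.4), we may replace the numerator of $Y_l(t)$ by $X_H(A_t^{\pi_l})$.

**The case $\lambda>0$.** Let $i_a$ be the first index of the $a$th $K$-block, and put
$$P_a=\big(\pi_0(i_a),\dots,\pi_B(i_a)\big)/n\in[0,1]^{B+1}.$$
Independently draw uniform points $V_1,\dots,V_v$ in this cube. Divide the cube into cells of side $1/h$, where $h=\lfloor m^{1/(2B+4)}\rfloor$.

Under a CBP, an index falls in a given interval of relative length $1/h$ with probability $1/h+O(1/m)$. Two indices at circular distance at least $L$ both do so with probability $1/h^2+O(1/m)$. Only $O(v^2/m)$ pairs $(i_a,i_b)$ are closer than that. So the number of $P_a$ in a cell differs from $vh^{-B-1}$ by $O(v/\sqrt m)$ in $L^2$. The same is true of the $V_a$, since $v\ge m$.

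Choose a bijection $\chi$ of $[v]$, depending only on these points, that matches $P_a$ with a point $V_{\chi(a)}$ in the same cell as often as possible. The expected number of failures is $O(h^{B+1}v/\sqrt m)=O(v/h)$.

Let $\tilde A_l(u)$ be the union of the $K$-blocks $a$ for which coordinate $l$ of $V_{\chi(a)}$ is at most $u$. An index in $A_t^{\pi_l}\triangle\tilde A_l(t/n)$ must be of one of four kinds:

- it lies in an unmatched $K$-block;
- it lies in one of the at most $m$ $K$-blocks broken by $\pi_l$;
- it lies in the remainder;
- its position under $\pi_l$ is within $K+n/h$ of $t$.

Consequently,
$$\mathsf E\max_t|A_t^{\pi_l}\triangle\tilde A_l(t/n)|/n=O(1/h+K/L),$$
which is bounded by a negative power of $n$.

All these sets are independent of the data. Condition on them and apply Lemma 4.2(c) and (d). This shows that $X_H(A_t^{\pi_l})-X_{H^\circ}(\tilde A_l(t/n))$ is negligible.

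Relabel $W$ by setting $W'_{\chi(a)\chi(b)}=W_{ab}$. Since $W$ is exchangeable and independent of the points and permutations, $W'$ is independent of $(V_a)$. It has the same $\alpha$ and $\beta$ as $W$. Moreover, $X_{H^\circ}(\tilde A_l(u))=X_{W'}(u)+O_\prec(K)$, where $X_{W'}$ uses coordinate $l$ of the labels. The coordinates are independent. Applying Lemma 5.1 to each of them, conditionally on $W'$, proves this case.

**The case $\lambda=0$.** Here $\lambda^*<0$, $N=n^{1+o(1)}$, and $L\le K$ for large $n$. For $l=0$, repeat the preceding argument with one-dimensional labels, matched to the $K$-blocks in increasing order. The expected maximal relative symmetric difference is now $O(v^{-1/2})$.

For $l\ge1$, generate $\pi_l$ by choosing a blocking and sorting its blocks by fresh independent uniform labels. Let $W^{(l)}$ be the multigraph that $H$ induces between these blocks, with parameters $\alpha_l,\beta_l,s_l$.

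The union of the blocks with label at most $t/n$ differs from $A_t^{\pi_l}$ by a fraction of the indices whose maximum over $t$ has mean $O(m^{-1/2})$. Also, only $O_\prec(L)$ edges of $H$ lie within blocks. By Lemma 4.2(c), $X_H(A_t^{\pi_l})-X_{W^{(l)}}(t/n)$ is negligible.

With overwhelming probability, $\alpha_l\ge N/(8M^2)$ and the degrees of $W^{(l)}$ are at most $2M^2L$. Apply Lemma 5.1 conditionally on the data and the blockings. This gives independent Gaussian pairs that approximate $X_{W^{(l)}}/s_l$, with $(\alpha_l,\beta_l)$ in place of $(\alpha,\beta)$.

It remains to compare the parameters. Put $\zeta=(|\alpha_l-\alpha|+|\beta_l-\beta|)/\alpha$. Then $s_l^2/s^2\le1+C\zeta$ on $\mathcal U$. Also, exchanging the parameters in the numerator of (5.1) changes that process by at most $C\sqrt\zeta\,(\sup|\Phi_l|+\sup|\Psi_l|)$. So it suffices to show that $\mathsf E\zeta\to0$.

Let $\alpha',\beta',s'$ be the parameters of the multigraph that $H$ induces between the $K$-blocks. By Lemma 5.2,
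$$\mathsf E|\alpha_l-\alpha'|+\mathsf E|\beta_l-\beta'|\prec K^2n^{1-\gamma}.$$

Next, let $A$ contain each $K$-block independently with probability $u$. By (A.3), the $L^2$ norms of $X_{H^\circ}(A)$ and $X_H(A)$ given the data are $s(u)+O_\prec(K)$ and $s'(u)+O_\prec(K)$. Minkowski's inequality and Lemma 4.2(c) and (d) give
$$\|s(u)-s'(u)\|_2\prec(n/K)^{1/2},\qquad\|s(u)+s'(u)\|_2\prec\sqrt n.$$
Hence $\mathsf E|s(u)^2-s'(u)^2|\prec n/\sqrt K$. Taking $u=1/2$ and $u=1/4$ yields
$$\mathsf E|\alpha-\alpha'|+\mathsf E|\beta-\beta'|\prec n/\sqrt K.$$
By (5.3), $\mathsf E\zeta\prec K^2n^{-\gamma}+K^{-1/2}$. Both terms are bounded by negative powers of $n$, so $\mathsf E\zeta\to0$. ∎
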